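\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathcal H_0^1(\Omega)}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\pt}{\partial}

\begin{document}

\title{\bf A Carleman Estimate and Exact Controllability for Hyperbolic Equations with an Unobserved Interior Degenerate Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the operator $\pt_t^2-\Div(a\nabla\cdot)$ with Dirichlet conditions on a bounded smooth domain of $\R^N$ containing the origin. The coefficient $a$ is bounded, and it is positive and $C^1$ away from the origin. It satisfies $x\cdot\nabla a\le\alpha a$ with $\alpha<2$ and $|x||\nabla a|\le\Lambda a$, and for $N=1$ it is comparable on the two sides of the origin. We prove a global Carleman estimate in which only the part $\{x\cdot\nu>0\}$ of the boundary, or a neighborhood $\omega$ of it, is observed. Nothing is observed near the degenerate point, and no power of the large parameter is lost. For large $T$ we deduce unique continuation and exact controllability from $\omega$ in the presence of terms $b_0u_t+\sqrt a\,b\cdot\nabla u+qu$ with bounded time-dependent coefficients. The cost is at most $\exp C(1+\|q\|_\infty^{2/3}+\|b_0\|_\infty^2+\|b\|_\infty^2)$. For $a=|x|^\alpha$, every $T>\frac4{2-\alpha}\sup_{\Omega\setminus\omega}|x|^{1-\alpha/2}$ is allowed. For this coefficient, the time is optimal when $\Omega\setminus\omega$ is a ball centered at the origin, and the exponent $2/3$ is optimal for complex potentials when $N\ge2$.
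\end{abstract}

\section{Introduction}

A wave equation is exactly controllable if a force applied in part of the domain can steer any state to any other. When the stiffness of the medium vanishes at an interior point, so does the speed of propagation, and one has to decide whether the force must be applied at that point. If the equation has lower-order coefficients that depend on time, spectral methods are unavailable and multiplier identities leave terms that cannot be absorbed. The usual tool is then a Carleman estimate.

In one dimension, Gueye \cite{Gueye} treated the coefficient $x^\alpha$ by nonharmonic Fourier series. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} used multipliers under the condition $x|a'|\le\alpha a$ with $\alpha<2$, and showed that the value $2$ is a threshold. Interior degeneracy is considered in \cite{KKL}.

In higher dimensions, Yang and Wu \cite{YW} gave a Carleman estimate and an exact controllability theorem for $\pt_t^2-\Div(|x|^\alpha\nabla\cdot)$. Their control region contains a neighborhood of $\{x\cdot\nu\ge0\}$ \emph{and a ball around the degenerate point}. The time they require tends to infinity as this ball shrinks. For the same operator without lower-order terms, Yang and Guo \cite{YG} obtained controllability from the boundary alone, by regularization and multipliers. Boundary stabilization is studied in \cite{YGSZ,YGZZ}, again with time-independent coefficients. For the related case of critically singular potentials, multipliers are used in \cite{VZ} for an interior pole, and Carleman estimates are proved in \cite{ESV,JS} for a singularity on the boundary. We know of no Carleman estimate for the multi-dimensional equation of \cite{YW} that leaves the degenerate point unobserved.

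The difficulty lies in the weight. Its natural spatial part is $|x|^{2-\alpha}$, which is familiar from degenerate parabolic equations \cite{CMV}. This function has a critical point inside the domain. For the ordinary wave operator one can compensate by using two different centers, as in \cite{Shao}, but here the center is fixed by the coefficient.

In this paper we remove the observation near the degenerate point from the Carleman estimate and from the controllability theorem of \cite{YW}. We write the weight as $e^{s(h(x)-\theta(t))}$, where $h$ is at least as steep at the origin as the power $4/3$ of the travel time. We then split the domain at an $s$-dependent radius where $sh$ is a large constant. Outside this radius we prove a Carleman inequality whose constants respect scaling. Inside it the spatial weight is bounded, and a dilation identity suffices. Each estimate absorbs the cut-off error of the other, and the result has the same powers of $s$ as in the uniformly hyperbolic case. The method covers the non-radial coefficients of assumption (A) below and bounded time-dependent lower-order terms, with an explicit control cost. For $a=|x|^\alpha$ it gives a control time equal to twice the largest travel time from the origin to an uncontrolled point. We keep the condition of \cite{YW} that the control acts near $\{x\cdot\nu>0\}$.

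Several ingredients come from earlier work. Treating a neighborhood of the singularity as a black box is in the spirit of Burq and Zworski \cite{BZ}. The use of finite dilations goes back to Weidmann's virial theorem \cite{Weidmann}. The power $4/3$ and the example behind our lower bound are due to Meshkov \cite{Meshkov}. The cost $\exp(C\|q\|_\infty^{2/3})$ for nondegenerate equations, and the use of Meshkov's example to test it, are in \cite{DZZ}. Weighted estimates for controlled trajectories are obtained by duality in \cite{FYZ,BLM}, and the iteration of approximate controls is Russell's \cite{Russell}.

Section \ref{S2} states the results, and Section \ref{S3} contains the functional setting. The Carleman estimate is proved in Section \ref{S4}. Section \ref{S5} deals with observability and unique continuation, and Section \ref{S6} with exact controllability and its optimality. Section \ref{S7} contains concluding remarks.

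\section{Problems and main results}\label{S2}

Let $\Omega\subset\R^N$, $N\ge1$, be a bounded smooth domain with $0\in\Omega$, boundary $\Gamma$ and outer normal $\nu$. Put $Q=\Omega\times(0,T)$, $r=|x|$ and $B_r=B(0,r)$. We consider
\begin{equation}\label{EQ}
\begin{cases}
\pt_t^2u-\Div(a\nabla u)+\B u=\chi_\omega f&\text{in }Q,\\
u=0&\text{on }\Gamma\times(0,T),\\
u(0)=u_0,\quad\pt_tu(0)=u_1&\text{in }\Omega,
\end{cases}
\qquad \B u=b_0u_t+\sqrt a\,b\cdot\nabla u+qu.
\end{equation}
Here $b_0,q\in L^\infty(Q)$ and $b\in L^\infty(Q)^N$ may be complex. They are extended by zero outside $Q$. We set
\[
K=1+\|q\|_\infty^{2/3}+\|b_0\|_\infty^2+\|b\|_\infty^2.
\]
The principal coefficient satisfies the following assumption.

\begin{itemize}
\item[(A)] The function $a\in C^1(\R^N\setminus\{0\})$ is positive and is bounded near the origin. For some $\alpha\in[0,2)$ and $\Lambda>0$,
\[
x\cdot\nabla a\le\alpha a,\qquad|x||\nabla a|\le\Lambda a\qquad(x\ne0).
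\]
If $N=1$, then also $a(-x)\le\Lambda a(x)$.
\end{itemize}

For example, (A) holds for $|x|^\alpha c(x/|x|)$ with any positive $C^1$ function $c$ on the sphere. We write $\kappa=1-\alpha/2$. The control region is an open set $\omega\subset\Omega$ such that, for some $\delta>0$,
\begin{equation}\label{omega}
\{x\in\Omega\mid\dist(x,\Gamma_+)<\delta\}\subset\omega,\qquad\Gamma_+=\{x\in\Gamma\mid x\cdot\nu(x)>0\}.
\end{equation}
Every region allowed in \cite{YW} satisfies \eqref{omega}. We do not assume that $0\in\overline\omega$.

Let $\HH$ be the closure of $C_0^\infty(\Omega)$ for the norm $\|u\|+\|\sqrt a\nabla u\|$. Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$ or $L^2(\Omega\times\R)$, according to the arguments, and gradients are taken on $\Omega\setminus\{0\}$. Let $\A=-\Div(a\nabla\cdot)$ be the self-adjoint operator of the form $\|\sqrt a\nabla u\|^2$ on $\HH$. Define
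\[
P=\pt_t^2+\A,\qquad E_u(t)=\|u_t(t)\|^2+\|\sqrt a\nabla u(t)\|^2,
\]
\[
\Z=\{z\in H^1(\R;L^2(\Omega))\cap L^2(\R;\HH)\mid Pz\in L^2(\Omega\times\R)\}.
\]

To define the weights, fix an even function $0\le\gamma\in C_0^\infty(-1,1)$ with integral one and a unit vector $e_1$. Put
\begin{equation}\label{rho}
a_0(r)=\exp\int\gamma(y)\log a(e^yre_1)\,dy,\qquad\rho(r)=\int_0^ra_0(y)^{-1/2}\,dy.
\end{equation}
We regard $a_0$ and $\rho$ as radial functions of $x$. If $a=|x|^\alpha$, then $a_0=a$, and $\rho=|x|^\kappa/\kappa$ is the travel time from the origin. The weight is
\[
\vp(x,t)=h(x)-\theta(t),\qquad\theta\in C^\infty(\R),\quad\theta'\text{ compactly supported},
\]
and it is of one of two types:
\begin{itemize}
\item[(W1)] $a$ satisfies (A), $h=\rho$, and $|\theta'|+|\theta''|\le\e_0$;
\item[(W2)] $a=|x|^\alpha$, $h=\frac12\rho^2+\e\rho^{4/3}$ with any $\e>0$, and $\sup\theta''<1$.
\end{itemize}
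These weights differ from the one in \cite{YW}. Finally, let
\[
\mathcal L_\pm(z)=\iint_{\Omega\times\R}e^{\pm2s\vp}\big(s|z_t|^2+sa|\nabla z|^2+s^3|z|^2\big)\,dx\,dt.
\]

\begin{theorem}\label{T1}
Assume {\rm(A)}. There is $\e_0\in(0,1]$, depending only on $a$ and $\Omega$, with the following property. For every weight of type {\rm(W1)} or {\rm(W2)} there are $C,s_0\ge1$ such that, for all $s\ge s_0$ and $z\in\Z$,
\begin{equation}\label{CB}
\mathcal L_+(z)\le C\iint_{\Omega\times\R}e^{2s\vp}|Pz|^2\,dx\,dt+Cs\iint_{\Gamma_+\times\R}e^{2s\vp}|\pt_\nu z|^2\,dS\,dt.
\end{equation}
If $\omega$ satisfies \eqref{omega}, then also, with $C$ depending in addition on $\omega$,
\begin{equation}\label{CI}
\mathcal L_+(z)\le C\iint_{\Omega\times\R}e^{2s\vp}|Pz|^2\,dx\,dt+C\iint_{\omega\times\R}e^{2s\vp}\big(s|z_t|^2+s^3|z|^2\big)\,dx\,dt.
\end{equation}
\end{theorem}

For $S\subset\Omega$ define, with $\sup\emptyset=0$,
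\[
T_0(S)=\begin{cases}\displaystyle2\sup_S\rho=\frac4{2-\alpha}\sup_{x\in S}|x|^{1-\alpha/2}&\text{if }a=|x|^\alpha,\\[2mm]
\displaystyle C_0\big(1+\sup_S\rho\big)&\text{otherwise}.\end{cases}
\]
The constant $C_0=C_0(a,\Omega)$ is fixed in Lemma \ref{Lweight}. In the next two theorems, $C$ depends only on $a,\Omega,\omega$ and $T$.

\begin{theorem}\label{T2}
Assume {\rm(A)} and \eqref{omega}, and let $T>T_0(\Omega\setminus\omega)$. Every solution $z\in C([0,T];\HH)\cap C^1([0,T];L^2(\Omega))$ of $(P+\B)z=F\in L^2(Q)$ satisfies
\begin{equation}\label{obs}
E_z(0)\le e^{CK}\Big(\iint_{\omega\times(0,T)}\big(|z_t|^2+|z|^2\big)\,dx\,dt+\|F\|_{L^2(Q)}^2\Big).
\end{equation}
In particular, if $F=0$ and $z=0$ on $\omega\times(0,T)$, then $z=0$ in $Q$. If $T>T_0(\Omega)$, the integral in \eqref{obs} may be replaced by $\|\pt_\nu z\|^2_{L^2(\Gamma_+\times(0,T))}$.
\end{theorem}

\begin{theorem}\label{T3}
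Assume {\rm(A)} and \eqref{omega}, and let $T>T_0(\Omega\setminus\omega)$. For all $(u_0,u_1)$ and $(w_0,w_1)$ in $\mathcal E=\HH\times L^2(\Omega)$, there is $f\in L^2(Q)$ such that the solution of \eqref{EQ} satisfies $u(T)=w_0$ and $u_t(T)=w_1$. Moreover,
\[
\|f\|_{L^2(Q)}\le e^{CK}\big(\|(u_0,u_1)\|_{\mathcal E}+\|(w_0,w_1)\|_{\mathcal E}\big).
\]
\end{theorem}

The last theorem shows in what sense the range of $\alpha$, the time and the cost are optimal.

\begin{theorem}\label{T4}
Let $a=|x|^\alpha$, and let $\omega\subset\Omega$ be open.
\begin{itemize}
\item[(i)] Let $\alpha>0$, $\B=0$ and $B_r\subset\Omega\setminus\omega$. If $T<2\int_0^ry^{-\alpha/2}\,dy$, then \eqref{EQ} is not approximately controllable. Hence, for $\alpha<2$ and $\omega=\Omega\setminus\overline B_r$ with $\overline B_r\subset\Omega$, the number $T_0(\Omega\setminus\omega)$ is the infimum of the control times. For $\alpha\ge2$ and $0\notin\overline\omega$, controllability fails for every $T$.
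\item[(ii)] Let $0<\alpha<2$, $N\ge2$, $T>0$ and $\Omega\setminus\overline\omega\ne\emptyset$. There are $c>0$, complex potentials $q_n\in L^\infty(\Omega)$ with $\|q_n\|_\infty\to\infty$, and unit vectors $W_n\in\mathcal E$ with the following property. For $\B u=q_nu$, every control steering $(0,0)$ to $W_n$ has norm at least $\exp(c\|q_n\|_\infty^{2/3})$.
\end{itemize}
\end{theorem}

\section{Well-posedness}\label{S3}

We assume (A) from now on, except in the proof of Theorem \ref{T4}(i). The notation $X\asymp Y$ means $cX\le Y\le CX$ for positive constants $c,C$.

\begin{lemma}\label{Lrho}
Let $\mu=a_0/a$ and $d=r/\sqrt{a_0}=r\rho'$. Then
\[
ra_0'\le\alpha a_0,\qquad|(r\pt_r)^j\log a_0|\le C_j\quad(j\ge1),\qquad\mu\asymp1,\qquad|x||\nabla\mu|\le C,
\]
and $\kappa\rho\le d\le C\rho$. In particular, $\rho\asymp|x|/\sqrt a$.
\end{lemma}

\begin{proof}
For the first two bounds, differentiate \eqref{rho}, putting one derivative on $\log a$ and the others on $\gamma$. If $N\ge2$ and $|y|\le1$, the points $x$ and $e^y|x|e_1$ are joined by an arc of a great circle and a radial segment. Along this path $\log a$ varies by at most $(\pi+1)\Lambda$, so $\mu\asymp1$. If $N=1$, the last condition in (A) replaces the arc. The bound on $\nabla\mu$ follows. Finally, $\kappa d\le rd'\le Cd$. Thus $d=O(r^\kappa)$ at the origin, $\rho$ is finite, and integration gives $\kappa\rho\le d\le C\rho$.
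\end{proof}

Multiplication by a Lipschitz function preserves $\HH$. Multiplication by a smooth function that is constant near the origin preserves $D(\A)$. By elliptic regularity, elements of $D(\A)$ are $H^2$ away from the origin, up to $\Gamma$. The next lemma needs no second derivatives at the origin.

\begin{lemma}\label{Lrellich}
Let $u\in\HH$ be real, $Gu=x\cdot\nabla u+\frac N2u$ and $\tau=\sup_{\supp u}\rho$. Then
\begin{equation}\label{poincare}
(Gu,u)=0,\qquad\|u\|+\|Gu\|\le C\tau\|\sqrt a\nabla u\|.
\end{equation}
If moreover $u\in D(\A)$ is supported in a ball $\overline B_r\subset\Omega$, then
\begin{equation}\label{rellich}
(\A u,Gu)=\int_\Omega\Big(a-\frac12x\cdot\nabla a\Big)|\nabla u|^2\,dx\ge\kappa\|\sqrt a\nabla u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{Lrho} gives $\|x\cdot\nabla u\|\le C\tau\|\sqrt a\nabla u\|$. The identity $(Gu,u)=0$ holds for test functions, hence on $\HH$. It implies $\frac N2\|u\|\le\|x\cdot\nabla u\|$, which proves \eqref{poincare}.

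For \eqref{rellich}, put $u_\lambda(x)=e^{N\lambda/2}u(e^\lambda x)$ for small $|\lambda|$. We have $a(e^\lambda x)\le e^{\Lambda|\lambda|}a(x)$. Approximating $u$ by test functions supported in a slightly larger ball, we see that $\lambda\mapsto u_\lambda$ is continuous in $\HH$. It is also differentiable in $L^2(\Omega)$, with derivative $Gu$ at $\lambda=0$. A change of variables in the term containing $u_{-\lambda}$ gives
\[
(\A u,u_\lambda-u_{-\lambda})=\int_\Omega\big[a(x)-e^{-2\lambda}a(e^\lambda x)\big]\nabla u\cdot\nabla u_\lambda\,dx.
\]
The bracket divided by $2\lambda$ is bounded by $Ca$ and tends pointwise to $a-\frac12x\cdot\nabla a$. Dividing by $2\lambda$ and letting $\lambda\to0$ proves \eqref{rellich}.
\end{proof}

By \eqref{poincare}, we may use $E^{1/2}$ as the norm of $\mathcal E$.

\begin{lemma}\label{Lenergy}
Let $F\in L^2(Q)$, and prescribe data in $\mathcal E$ at some time in $[0,T]$. Then $(P+\B)u=F$ has a unique solution in $C([0,T];\HH)\cap C^1([0,T];L^2(\Omega))$. With $K_1=1+\|q\|_\infty^{1/2}+\|b_0\|_\infty+\|b\|_\infty\le CK$, it satisfies
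\[
E_u(t)\le e^{CK_1}\big(E_u(t')+\|F\|_{L^2(Q)}^2\big),\qquad t,t'\in[0,T].
\]
\end{lemma}

\begin{proof}
The free equation defines a unitary group on $\mathcal E$, and $\B$ is bounded from $\mathcal E$ to $L^2(\Omega)$ uniformly in $t$. Existence and uniqueness follow from Duhamel's formula and Picard iteration. The function $\tilde E=E_u+\|q\|_\infty\|u\|^2$ satisfies $|\tilde E'|\le CK_1\tilde E+\|F\|^2$ and $E_u\le\tilde E\le CK_1^2E_u$. Gronwall's inequality gives the estimate.
\end{proof}

\begin{lemma}\label{LZ}
The space $\Z_0=C_0^\infty(\R;D(\A))$ is dense in $\Z$ for the graph norm. Moreover, $\Z\subset C(\R;\HH)\cap C^1(\R;L^2(\Omega))$, and $\pt_\nu$ extends to a bounded map from $\Z$ to $L^2(\Gamma\times\R)$.
\end{lemma}

\begin{proof}
A mollification $z_\eta$ of $z\in\Z$ in time satisfies $\A z_\eta=(Pz)_\eta-\pt_t^2z_\eta\in L^2$, and so do its time derivatives. Cutting off in time gives the density. For $z\in\Z_0$ we have $\sup_tE_z\le2\|Pz\|\|z_t\|$, which gives the inclusion. The trace bound is the classical one. It follows on multiplying $Pz$ by $X\cdot\nabla\bar z$, where $X$ is a smooth field equal to $\nu$ on $\Gamma$ and to zero near the origin.
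\end{proof}

\section{Carleman estimate}\label{S4}

By Lemma \ref{LZ}, and since $P$ is real, it suffices to consider real $z\in\Z_0$. Unmarked double integrals are over $\Omega\times\R$. Let $s\ge1$, write $\pt_\rho=\sqrt{a_0}\,\pt_r$, and put
\[
H=sh,\qquad\Theta=s\theta,\qquad\ell=H-\Theta=s\vp,\qquad m=H/\rho^2,\qquad g=H_\rho.
\]
Both types of weight satisfy $h\ge c\rho^{4/3}$, $h\le\rho h_\rho\le2h$ and $|(r\pt_r)^jh|\le C_jh$ on $\Omega\setminus\{0\}$. Hence
\begin{equation}\label{sizes}
\begin{gathered}
m\ge cs,\qquad H\le\rho g\le2H,\qquad g^2\ge mH,\qquad mg^2\ge H^3/\rho^4\ge cs^3,\\
g+|\Theta'|+|\Theta''|+|\Theta'''|\le Cs.
\end{gathered}
\end{equation}
We denote the terms on the right of \eqref{CB} by
\[
\mathcal F(z)=\|e^\ell Pz\|^2+s\iint_{\Gamma_+\times\R}e^{2\ell}|\pt_\nu z|^2.
\]
We first prove an estimate in small balls around the origin, where only the time weight is used.

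\begin{proposition}\label{Pin}
There are $c_1,C>0$ with the following property. Let $\overline B_r\subset\Omega$ and $\tau=\rho(r)$, and assume $s\tau^2\le c_1$. If $z\in\Z_0$ is supported in $\overline B_r\times\R$, then
\[
\iint e^{-2\Theta}\big(\tau^{-2}(z_t^2+a|\nabla z|^2)+\tau^{-4}z^2\big)\le C\iint e^{-2\Theta}|Pz|^2.
\]
\end{proposition}

\begin{proof}
Let $F=Pz$, $E=E_z$ and $M(t)=(z_t,Gz-\frac\kappa2z)$. By Lemma \ref{Lrellich},
\[
|M|\le C_1\tau E,\qquad M'\le-\frac\kappa2E+C\tau\|F\|E^{1/2},\qquad|E'|\le2\|F\|E^{1/2}.
\]
Let $\sat(y)=\max\{-1,\min\{1,y\}\}$, and define
\[
\lambda(t)=C_1\tau\sat\big(16C_1\tau\Theta'(t)/\kappa\big).
\]
Since $y\sat(y)\ge|y|-1$, we have $\lambda\Theta'\ge C_1\tau|\Theta'|-\kappa/16$. Since $\Theta''\le s$, we have $\lambda'\le16C_1^2s\tau^2/\kappa\le\kappa/8$ almost everywhere if $c_1$ is small. Therefore
\begin{align*}
e^{2\Theta}\frac d{dt}\big[e^{-2\Theta}(M+\lambda E)\big]&=M'+\lambda'E+\lambda E'-2\Theta'M-2\lambda\Theta'E\\
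&\le-\frac\kappa4E+C\tau\|F\|E^{1/2}.
\end{align*}
Multiplying by $e^{-2\Theta}$ and integrating gives $\int e^{-2\Theta}E\,dt\le C\tau^2\int e^{-2\Theta}\|F\|^2\,dt$. The term $z^2$ is estimated by \eqref{poincare}.
\end{proof}

The next estimate holds outside a ball that shrinks as $s\to\infty$. What matters is that its constant does not depend on $s$.

\begin{proposition}\label{Pout}
There is $\e_0=\e_0(a,\Omega)\in(0,1]$ such that, for every weight of type {\rm(W1)} or {\rm(W2)}, there are $H_*,C\ge1$ with the following property. If $s\ge1$ and $z\in\Z_0$ vanishes where $H<H_*$, then
\[
\iint e^{2\ell}\big(sz_t^2+ma|\nabla z|^2+mg^2z^2\big)\le C\mathcal F(z).
\]
\end{proposition}

\begin{proof}
In this proof the constants do not depend on $s$ or $H_*$. Let $w=e^\ell z$ and $\nabla_0=\sqrt{a_0}\,\nabla$, and put
\[
\mathcal N=\iint m\big(|\nabla_0w|^2+g^2w^2\big),\qquad U^2=\|w_t\|^2+\|\Theta'w\|^2.
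\]
We have $e^\ell z_t=w_t+\Theta'w$ and $e^\ell|\nabla_0z|\le|\nabla_0w|+g|w|$. So it suffices to prove that $\mathcal N+sU^2\le C\mathcal F(z)$. On the support of $w$, \eqref{sizes} gives
\begin{equation}\label{large}
\rho^{-2}\le m/H_*,\qquad\rho g\ge H_*,\qquad g^2\ge H_*m\ge cH_*s.
\end{equation}
There $w$ is $H^2$ in $x$, which justifies the integrations by parts below.

\medskip
\noindent\textbf{Step 1: An identity.}
Let $L=\Div(a_0\nabla\cdot)$. Then
\begin{equation}\label{divide}
\mu Pz=\mu z_{tt}-Lz+\nabla_0\log\mu\cdot\nabla_0z.
\end{equation}
Set
\[
Y=a_0\nabla H=px,\qquad p=g/d\asymp m,\qquad\sigma=2-\frac{x\cdot\nabla a}a,\qquad\sigma_0=2-\frac{ra_0'}{a_0}.
\]
Both $\sigma$ and $\sigma_0$ lie in $[2\kappa,2+\Lambda]$. Since $r\pt_r=d\,\pt_\rho$ and $rd'=\sigma_0d/2$,
\begin{equation}\label{rel}
Y\cdot\nabla=g\pt_\rho,\qquad Y\cdot\nabla\mu=p\mu(\sigma-\sigma_0),\qquad2r\pt_rp=2H_{\rho\rho}-\sigma_0p.
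\end{equation}
Choose $k_0=(\sigma_0-\kappa)p$ in case (W1) and $k_0=0$ in case (W2). Put
\[
k=\Div Y+\mu\Theta''-k_0,\qquad n=k_0+p(\sigma-\sigma_0).
\]
By Lemma \ref{Lrho} and \eqref{sizes},
\begin{equation}\label{kb}
|k_0|+|k|+\rho|\nabla_0k|\le Cm,\qquad|k_t|\le Cs,\qquad\rho|\nabla_0\mu|\le C.
\end{equation}
Conjugation gives $e^\ell(\mu z_{tt}-Lz)=P_1w+P_2w+k_0w$, where
\[
P_1w=\mu w_{tt}-Lw+(\mu\Theta'^2-g^2)w,\qquad P_2w=2Y\cdot\nabla w+2\mu\Theta'w_t+kw.
\]
We pair the three terms of $P_1w$ with $P_2w$ and integrate by parts. The terms containing $\Div Y$ cancel by the choice of $k$. Using \eqref{rel}, we get
\begin{align*}
(\mu w_{tt},P_2w)&=\iint\big[\mu(n-2\mu\Theta'')w_t^2-\mu k_tww_t\big],\\
(-Lw,P_2w)&=\iint\big[(\sigma_0p-k_0)|\nabla_0w|^2+(2H_{\rho\rho}-\sigma_0p)w_\rho^2+2\Theta'w_t\nabla_0\mu\cdot\nabla_0w\big]\\
&\quad+\iint w\nabla_0k\cdot\nabla_0w-\iint_{\Gamma\times\R}a_0p\,(x\cdot\nu)|\pt_\nu w|^2,\\
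\big((\mu\Theta'^2-g^2)w,P_2w\big)&=\iint\big[(2H_{\rho\rho}+k_0)g^2-\mu(n+2\mu\Theta'')\Theta'^2\big]w^2.
\end{align*}
Thus
\[
(P_1w,P_2w)+\iint_{\Gamma\times\R}a_0p\,(x\cdot\nu)|\pt_\nu w|^2=\iint(\mathcal Q+\mathcal R),
\]
where $\mathcal R=w(\nabla_0k\cdot\nabla_0w-\mu k_tw_t)$ and
\begin{align*}
\mathcal Q={}&(\sigma_0p-k_0)|\nabla_0w|^2+(2H_{\rho\rho}-\sigma_0p)w_\rho^2+(2H_{\rho\rho}+k_0)g^2w^2\\
&+\mu(n-2\mu\Theta'')w_t^2-\mu(n+2\mu\Theta'')\Theta'^2w^2+2\Theta'w_t\nabla_0\mu\cdot\nabla_0w.
\end{align*}
By \eqref{large}, \eqref{divide} and \eqref{kb},
\[
\|P_1w+P_2w\|^2\le C\|e^\ell Pz\|^2+CH_*^{-1}\mathcal N,\qquad\iint|\mathcal R|\le CH_*^{-1/2}(\mathcal N+sU^2).
\]
On $\Gamma$ we have $0<p\le Cs$ and $\pt_\nu w=e^\ell\pt_\nu z$. Consequently,
\begin{equation}\label{upper}
\iint\mathcal Q+\frac12\|P_2w\|^2\le C\mathcal F(z)+CH_*^{-1/2}(\mathcal N+sU^2).
\end{equation}
It remains to prove that, for all large $H_*$,
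\begin{equation}\label{lower}
\mathcal N+sU^2\le C\Big(\iint\mathcal Q+\frac12\|P_2w\|^2\Big)+C'\|e^\ell Pz\|^2.
\end{equation}
Indeed, \eqref{upper} and \eqref{lower} give the proposition once $H_*$ is fixed large enough.

\medskip
\noindent\textbf{Step 2: Proof of \eqref{lower} in case (W1).}
Here $g=s$, $m=s/\rho$ and $H_{\rho\rho}=0$. Also $\sigma_0p-k_0=\kappa p$, and both $k_0$ and $n=(\sigma-\kappa)p$ lie in $[\kappa p,Cp]$. The assumption on $\theta$ gives
\[
|\Theta'|\le\e_0g,\qquad|\Theta''|+|\Theta'||\nabla_0\mu|\le C\e_0m.
\]
Hence, with constants depending only on $a$ and $\Omega$,
\[
\mathcal Q\ge(c-C\e_0)\,m\big(|\nabla_0w|^2+w_t^2+g^2w^2\big)-Cmw_\rho^2.
\]
Since $2gw_\rho=P_2w-2\mu\Theta'w_t-kw$, \eqref{large} and \eqref{kb} yield
\[
mw_\rho^2\le CH_*^{-1}|P_2w|^2+C\e_0^2mw_t^2+CH_*^{-2}mg^2w^2.
\]
Fix $\e_0$ small and take $H_*$ large. Then
\[
\mathcal Q+\tfrac12|P_2w|^2\ge cm\big(|\nabla_0w|^2+w_t^2+g^2w^2\big).
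\]
This implies \eqref{lower}, because $m\ge cs$ and $|\Theta'|\le g$.

\medskip
\noindent\textbf{Step 3: Proof of \eqref{lower} in case (W2).}
Here $\mu=1$ and $k_0=n=0$. Moreover,
\[
\sigma_0p=2H_\rho/\rho\ge2H_{\rho\rho},\qquad H_{\rho\rho}=s\big(1+\tfrac49\e\rho^{-2/3}\big)\ge\max\{s,\tfrac49m\}.
\]
With $\beta=\sup\theta''\in[0,1)$, it follows that
\begin{equation}\label{Q2}
\iint\mathcal Q\ge2\iint H_{\rho\rho}\big(|\nabla_0w|^2+g^2w^2\big)-2\beta sU^2.
\end{equation}
Write $X(v)^2=\|\nabla_0v\|^2+\|gv\|^2$. We claim that, for large $H_*$,
\begin{equation}\label{time}
U^2\le(1+CH_*^{-1/2})X(w)^2+Cs^{-1}\|e^\ell Pz\|^2.
\end{equation}
Since $\beta<1$ and $sX(w)^2\le\iint H_{\rho\rho}(|\nabla_0w|^2+g^2w^2)$, the bounds \eqref{Q2} and \eqref{time} imply \eqref{lower}.

To prove \eqref{time}, let $\A_H=e^H\A e^{-H}$, so that $e^\ell Pz=(\pt_t+\Theta')^2w+\A_Hw$. For complex $v\in D(\A)$ vanishing near the origin, the parallelogram identity gives
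\[
|(\A_Hv,v)|=\Big|\int_\Omega a(\nabla v-v\nabla H)\cdot(\nabla\bar v+\bar v\nabla H)\,dx\Big|\le X(v)^2.
\]
Now let $v\in\Z_0$ vanish near $x=0$, and let $\lambda\in\R$. Take the Fourier transform of $(\pt_t+\lambda)^2v+\A_Hv$ in $t$, and pair it with $\hat v(\xi)$. Since $|(i\xi+\lambda)^2|=\xi^2+\lambda^2$, the last inequality and Plancherel's theorem give
\begin{equation}\label{frozen}
\|v_t\|^2+\lambda^2\|v\|^2\le X(v)^2+\|(\pt_t+\lambda)^2v+\A_Hv\|\,\|v\|.
\end{equation}
Choose a real $\zeta\in C_0^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\zeta(t-j)^2=1$. Put $\zeta_j(t)=\zeta(\sqrt s\,t-j)$ and $\lambda_j=\Theta'(j/\sqrt s)$. On $\supp\zeta_j$ we have $|\Theta'-\lambda_j|\le C\sqrt s$. Therefore
\[
\big((\pt_t+\lambda_j)^2+\A_H\big)(\zeta_jw)=\zeta_je^\ell Pz+F_j,
\]
where $F_j$ vanishes for $t\notin\supp\zeta_j$ and $|F_j|\le C\sqrt s(|w_t|+|\Theta'w|)+Cs|w|$. We also have $\sum_jX(\zeta_jw)^2=X(w)^2$ and
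\[
\sum_j\|(\zeta_jw)_t\|^2\ge\|w_t\|^2,\qquad\sum_j\lambda_j^2\|\zeta_jw\|^2\ge\|\Theta'w\|^2-C\sqrt s\,\|\Theta'w\|\|w\|.
\]
Apply \eqref{frozen} to $v=\zeta_jw$ with $\lambda=\lambda_j$, and sum over $j$. This gives
\[
U^2\le X(w)^2+s^{-1}\|e^\ell Pz\|^2+C\sqrt s\,U\|w\|+Cs\|w\|^2.
\]
By \eqref{large}, $\sqrt s\,\|w\|\le CH_*^{-1/2}X(w)$, and \eqref{time} follows.
\end{proof}

We also need a Caccioppoli inequality, with either sign in the weight.

\begin{lemma}\label{Lcacc}
Let $\zeta\in C^\infty(\overline\Omega)$ with $0\le\zeta\le1$. For $s\ge1$ and $z\in\Z$,
\[
\iint\zeta^2e^{\pm2\ell}a|\nabla z|^2\le C\iint_{\{\zeta\ne0\}\times\R}e^{\pm2\ell}\big(|z_t|^2+s^2|z|^2+s^{-2}|Pz|^2\big).
\]
\end{lemma}

\begin{proof}
By \eqref{sizes}, $|\ell_t|+\sqrt a|\nabla\ell|\le Cs$. Approximating $H$ by the Lipschitz functions $\max\{H,1/j\}$ shows that multiplication by $e^{\pm2H}$ preserves $\HH$. We may therefore pair $Pz$ with $\zeta^2e^{\pm2\ell}z$. One integration by parts in each variable and Young's inequality give the result.
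\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $H_*$ as in Proposition \ref{Pout}. Let $J\ge2$ be a number to be chosen. Until it is chosen, the constants are independent of $J$ and $s$. Define $r_1$ by $H(r_1)=H_*$, and put $r_2=Jr_1$ and $\tau_i=\rho(r_i)$. The logarithmic derivatives $rh'/h$ and $r\rho'/\rho$ lie in $[\kappa,C]$. Together with $h\ge c\rho^{4/3}$, this gives, for large $s$,
\begin{equation}\label{radii}
J^\kappa\le H(r_2)\le CJ^C,\qquad\tau_2\le J^C\tau_1,\qquad\tau_1\le Cs^{-3/4}.
\end{equation}
Thus, for $s\ge s_0(J)$, we have $\overline B_{2r_2}\subset\Omega$ and $s\rho(2r_2)^2\le c_1$.

Take $\zeta\in C_0^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$, and put $\zeta_i(x)=\zeta(x/r_i)$. The commutator $[P,\zeta_i]z$ is supported in the annulus $A_i=\{r_i\le|x|\le2r_i\}$. By (A) and Lemma \ref{Lrho},
\begin{equation}\label{comm}
|[P,\zeta_i]z|^2\le C\big(\tau_i^{-2}a|\nabla z|^2+\tau_i^{-4}z^2\big).
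\end{equation}
Define
\begin{align*}
\mathcal I_{\rm in}&=\iint_{\{|x|<r_2\}}e^{-2\Theta}\big(\tau_2^{-2}(z_t^2+a|\nabla z|^2)+\tau_2^{-4}z^2\big),\\
\mathcal I_{\rm out}&=\iint_{\{|x|>2r_1\}}e^{2\ell}\big(sz_t^2+ma|\nabla z|^2+mg^2z^2\big).
\end{align*}
Apply Proposition \ref{Pout} to $(1-\zeta_1)z$. On $A_1$ we have $H\le C$ and $|x|\le r_2$. So \eqref{radii} and \eqref{comm} give
\[
\mathcal I_{\rm out}\le C\mathcal F(z)+CJ^C\mathcal I_{\rm in}.
\]
Next apply Proposition \ref{Pin} to $\zeta_2z$, noting that $e^{-2\Theta}\le e^{2\ell}$ everywhere. On $A_2$ we have $|x|\ge2r_1$ and
\[
\tau_2^{-2}\le Cm,\qquad\tau_2^{-4}\le Cmg^2,\qquad e^{-2\Theta}\le e^{-2J^\kappa}e^{2\ell}.
\]
Hence
\[
\mathcal I_{\rm in}\le C\mathcal F(z)+Ce^{-2J^\kappa}\mathcal I_{\rm out}.
\]
Fix $J$ so large that the product of the coefficients $CJ^C$ and $Ce^{-2J^\kappa}$ is at most $1/2$. Then $\mathcal I_{\rm in}+\mathcal I_{\rm out}\le C\mathcal F(z)$.

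By \eqref{radii}, $H$ is bounded on $B_{r_2}$ uniformly in $s$, and $\tau_2^{-2}\ge cs^{3/2}$. Outside $B_{2r_1}$ we use $m\ge cs$ and $mg^2\ge cs^3$. Thus $\mathcal L_+(z)\le C(\mathcal I_{\rm in}+\mathcal I_{\rm out})$, which proves \eqref{CB}.

To prove \eqref{CI}, use \eqref{omega} to choose $\xi_1,\xi_2\in C^\infty(\R^N;[0,1])$ vanishing near the origin and on $\Omega\setminus\omega$, with $\xi_1=1$ near $\overline{\Gamma_+}$ and $\xi_2=1$ on $\supp\xi_1$. Apply \eqref{CB} to $(1-\xi_1)z$, for which the boundary term vanishes. Adding $\mathcal L_+(\xi_1z)$ and estimating the commutator gives
\[
\mathcal L_+(z)\le C\|e^\ell Pz\|^2+C\iint\xi_2^2e^{2\ell}\big(sz_t^2+sa|\nabla z|^2+s^3z^2\big).
\]
Lemma \ref{Lcacc} with $\zeta=\xi_2$ removes the gradient term.
\end{proof}

\section{Unique continuation and observability inequality}\label{S5}

We first adapt the weight to the time interval.

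\begin{lemma}\label{Lweight}
There is $C_0=C_0(a,\Omega)$ such that the following holds for $S\subset\Omega$ and $T>T_0(S)$. There are a weight of type {\rm(W1)} or {\rm(W2)}, a number $\eta\in(0,T/8)$ and a constant $c_0>0$ with
\[
\vp\ge0\ \text{ on }\Omega\times I_0,\qquad\vp\le-c_0\ \text{ on }S\times I_1,
\]
where $I_0=[\frac T2-\eta,\frac T2+\eta]$ and $I_1=[0,\eta]\cup[T-\eta,T]$.
\end{lemma}

\begin{proof}
Let $R=\sup_S\rho$. Suppose first that $a=|x|^\alpha$, so that $T/2>R$. Choose $\beta\in(0,1)$, $\e>0$ and $\eta\in(0,T/8)$ with
\[
\tfrac\beta2\big(\tfrac T2-4\eta\big)^2>\tfrac12R^2+\e R^{4/3}.
\]
Let $\theta$ be the convolution of $\eta^{-1}\gamma(\cdot/\eta)$ with
\[
\min\big\{\tfrac\beta2\big(|t-\tfrac T2|-2\eta\big)_+^2,\ T^2\big\}.
\]
Then $\theta''\le\beta$, $\theta=0$ on $I_0$, and $\theta\ge\frac\beta2(\frac T2-4\eta)^2$ on $I_1$. The corresponding weight (W2) has the required properties.

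In the general case, fix a smooth $\vartheta$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Put
\[
\theta(t)=(1+R)\,\vartheta\Big(\frac{2t-T}{C_0(1+R)}\Big).
\]
If $C_0$ is large in terms of $\e_0$, then (W1) holds. For small $\eta$ we have $\theta=0$ on $I_0$ and $\theta=1+R$ on $I_1$.
\end{proof}

Fix $\psi\in C_0^\infty(0,T)$ with $\psi=1$ on $[\eta,T-\eta]$, and write
\[
\Psi z=[P+\B,\psi]z=2\psi'z_t+(\psi''+b_0\psi')z.
\]
This function vanishes for $t\notin I_1$ and contains no spatial derivative of $z$. The definition of $K$ gives
\begin{equation}\label{absorb}
\|e^{\pm\ell}\B z\|^2\le C\Big(\frac Ks+\frac{K^3}{s^3}\Big)\mathcal L_\pm(z).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
Take the weight of Lemma \ref{Lweight} for $S=\Omega\setminus\omega$. Apply \eqref{CI} to $\psi z\in\Z$, using
\[
P(\psi z)=\psi F+\Psi z-\B(\psi z).
\]
By \eqref{absorb}, the last term is absorbed when $s\ge CK$. Let $\mathcal O$ denote the expression in parentheses in \eqref{obs}. The contribution of $\Psi z$ over $\omega$ is at most $e^{Cs}\mathcal O$. On the rest of its support, $\vp\le-c_0$. Since $\vp\ge0$ and $\psi=1$ for $t\in I_0$, we obtain
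\[
\int_{I_0}E_z\,dt\le e^{Cs}\mathcal O+CKe^{-2c_0s}\sup_{[0,T]}E_z.
\]
Lemma \ref{Lenergy} now gives
\[
\sup_{[0,T]}E_z\le e^{CK+Cs}\mathcal O+e^{CK-2c_0s}\sup_{[0,T]}E_z.
\]
Taking $s$ to be a sufficiently large fixed multiple of $K$ proves \eqref{obs}. Unique continuation follows from \eqref{obs} and Lemma \ref{Lenergy}. For the boundary version, take $S=\Omega$ and use \eqref{CB} in place of \eqref{CI}.
\end{proof}

\section{Exact controllability and optimality}\label{S6}

Controllability in $\mathcal E$ by $L^2$ controls is dual to an observability inequality one derivative below the energy level. It therefore does not follow directly from \eqref{obs}. Instead, we construct the controls from \eqref{CI}, gaining the missing derivative in the time variable. We keep the weight of Lemma \ref{Lweight} for $S=\Omega\setminus\omega$.

\begin{proposition}\label{Pright}
There is $C$ such that the following holds for $s\ge CK$. For every $F\in L^2(\Omega\times\R)$ there are $v\in\Z$ and $f\in L^2(\Omega\times\R)$ with
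\[
(P+\B)v=F+\chi_\omega f,\qquad\mathcal L_-(v)+\|e^{-\ell}f\|^2\le C\|e^{-\ell}F\|^2.
\]
\end{proposition}

\begin{proof}
Suppose first that $\B=0$. Put $\lambda=s(1+\|\theta'\|_\infty)$ and $\pt_\pm=\lambda\pm\pt_t$. These operators are isomorphisms from $H^1(\R;L^2(\Omega))$ onto $L^2(\Omega\times\R)$, and they are adjoint to each other. For almost every $x$,
\[
\operatorname{Re}\int_\R e^{\pm2\ell}\bar z\,\pt_\pm z\,dt=\int_\R e^{\pm2\ell}(\lambda-\ell_t)|z|^2\,dt\ge s\int_\R e^{\pm2\ell}|z|^2\,dt.
\]
Hence, uniformly in $x$ and $s$,
\begin{equation}\label{equiv}
\int_\R e^{\pm2\ell}|\pt_\pm z|^2\,dt\asymp\int_\R e^{\pm2\ell}\big(|z_t|^2+s^2|z|^2\big)\,dt.
\end{equation}
So \eqref{CI} implies
\[
|(F,\pt_+z)|\le C\|e^{-\ell}F\|\big(s^{-1}\|e^\ell Pz\|^2+\|\chi_\omega e^\ell\pt_+z\|^2\big)^{1/2},\qquad z\in\Z.
\]
Apply the Riesz representation theorem in the closure of the set of pairs $(s^{-1/2}e^\ell Pz,\chi_\omega e^\ell\pt_+z)$. It gives functions $y$ and $f$, depending linearly on $F$, such that
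\begin{equation}\label{dual}
(y,Pz)=(F+\chi_\omega f,\pt_+z)\quad(z\in\Z),\qquad s\|e^{-\ell}y\|^2+\|e^{-\ell}f\|^2\le C\|e^{-\ell}F\|^2.
\end{equation}
Since $\ell$ is bounded, $y$ and $f$ belong to $L^2(\Omega\times\R)$. Set $v=\pt_-^{-1}y$. For $\zeta\in\Z_0$, the function $z=\pt_+^{-1}\zeta$ belongs to $\Z$, and $Pz=\pt_+^{-1}P\zeta$. Thus \eqref{dual} gives
\[
(v,P\zeta)=(F+\chi_\omega f,\zeta).
\]
Since $\A$ is self-adjoint, every time mollification $\tilde v$ of $v$ takes values in $D(\A)$ and solves the mollified equation. Pairing that equation with $\tilde v$ yields
\[
\|\sqrt a\nabla\tilde v\|^2\le\|v_t\|^2+\|F+\chi_\omega f\|\|v\|.
\]
Therefore $v\in\Z$ and $Pv=F+\chi_\omega f$. By \eqref{equiv} and \eqref{dual},
\[
s\|e^{-\ell}v_t\|^2+s^3\|e^{-\ell}v\|^2\le C\|e^{-\ell}F\|^2.
\]
Lemma \ref{Lcacc}, with $\zeta=1$ and the minus sign, bounds the gradient term of $\mathcal L_-(v)$.

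For general $\B$, denote the linear map just constructed by $F\mapsto(v[F],f[F])$. By \eqref{absorb}, if $s\ge CK$, the operator $F\mapsto\B v[F]$ has norm at most $1/2$ for the norm $\|e^{-\ell}\cdot\|$. Solve $F_1+\B v[F_1]=F$ by a Neumann series, and take $(v[F_1],f[F_1])$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\Phi f$ be the state at time $T$ of the solution of \eqref{EQ} with zero initial data. By linearity and Lemma \ref{Lenergy}, it suffices to solve $\Phi f=W$ for each $W\in\mathcal E$, with $\|f\|_{L^2(Q)}\le e^{CK}\|W\|_{\mathcal E}$.

Let $\tilde u$ solve $(P+\B)\tilde u=0$ with state $W$ at time $T$. Choose a smooth $\xi(t)$ that equals $0$ to the left of $I_0$ and $1$ to the right of $I_0$. The function $F=-(P+\B)(\xi\tilde u)$, extended by zero, vanishes for $t\notin I_0$. Hence
\[
\|e^{-\ell}F\|\le\|F\|\le e^{CK}\|W\|_{\mathcal E}.
\]
Take $(v,f)$ from Proposition \ref{Pright}, and put $u=\xi\tilde u+\psi v$. This function has zero initial state and final state $W$. Since $\psi F=F$,
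\[
(P+\B)u=\chi_\omega f_1+\chi_{\Omega\setminus\omega}\Psi v,\qquad f_1=\chi_\omega(\psi f+\Psi v).
\]
Because $\vp$ is bounded, and $e^{-\ell}\ge e^{c_0s}$ on $(\Omega\setminus\omega)\times I_1$, Proposition \ref{Pright} gives
\[
\|f_1\|\le e^{CK+Cs}\|W\|_{\mathcal E},\qquad\|\chi_{\Omega\setminus\omega}\Psi v\|\le e^{CK-c_0s}\|W\|_{\mathcal E}.
\]
By Lemma \ref{Lenergy}, $\|W-\Phi f_1\|_{\mathcal E}\le e^{CK-c_0s}\|W\|_{\mathcal E}$. Taking $s$ to be a large fixed multiple of $K$, we obtain
\[
\|W-\Phi f_1\|_{\mathcal E}\le\tfrac12\|W\|_{\mathcal E},\qquad\|f_1\|\le e^{CK}\|W\|_{\mathcal E}.
\]
Repeat the construction for $W-\Phi f_1$, and so on. The resulting controls $f_j$ satisfy $\|f_j\|\le2^{1-j}e^{CK}\|W\|_{\mathcal E}$, and $\Phi\sum_jf_j=W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(i) The definitions of $\HH$ and $\A$ make sense for every $\alpha>0$, and the free equation is well posed in $\HH\times L^2(\Omega)$. Choose $r'\in(0,r)$ with $\int_{r'}^ry^{-\alpha/2}\,dy>T/2$, and put
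\[
\varsigma(x)=\Big(\int_{r'}^{|x|}y^{-\alpha/2}\,dy\Big)_+.
\]
This function is Lipschitz, $\sqrt a|\nabla\varsigma|\le1$, and $\varsigma>T/2$ on $\omega$. Let $z$ solve $Pz=0$ with nonzero real data in $C_0^\infty(B_{r'}\setminus\{0\})$ at time $T/2$. For $\lambda>0$, differentiation shows that
\[
\int_\Omega e^{\lambda(\varsigma-|t-T/2|)}\big(z_t^2+a|\nabla z|^2\big)\,dx
\]
is largest at $t=T/2$. Its value there does not depend on $\lambda$. Letting $\lambda\to\infty$ gives $z_t=0$, and hence $z=0$, on $\omega\times(0,T)$. Every solution of \eqref{EQ} with zero initial data then satisfies
\[
(u_t(T),z(T))-(u(T),z_t(T))=\iint_{\omega\times(0,T)}fz\,dx\,dt=0.
\]
So the reachable states lie in a closed hyperplane. The other assertions follow from Theorem \ref{T3} and the value of $\int_0^ry^{-\alpha/2}\,dy$.

(ii) We use the following theorem of Meshkov \cite{Meshkov}; see also \cite{DZZ}. There are a nonzero $U\in C^2(\R^2;\mathbb C)$ and a bounded complex function $V$ such that
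\[
\Delta U=VU,\qquad|U(y)|\le Ce^{-c|y|^{4/3}}.
\]
By interior elliptic estimates, $\nabla U$ satisfies a bound of the same form. By Liouville's theorem, $\|V\|_\infty>0$.

Choose a closed ball of center $\xi$ and radius $2r_0$ contained in $\Omega\setminus(\overline\omega\cup\{0\})$. Write $x=(x',x_N)$, and put
\[
y(x)=(|x'-\xi'|-r_0,\ x_N-\xi_N),\qquad j(x)=a(x)^{-1/2}|x'-\xi'|^{-(N-2)/2}.
\]
These functions are smooth near the closure of the tube $\mathcal T=\{|y(x)|<r_0/2\}$, which lies in the ball. The factor $j$ removes the first-order terms of $\A$ in cylindrical coordinates. That is, for some bounded function $V_0$ on $\mathcal T$,
\[
\A\big(j\,\phi(y)\big)=j\big(-a\,(\Delta\phi)(y)+V_0\,\phi(y)\big),\qquad\phi\in C^2(\R^2).
\]
Fix $\zeta\in C_0^\infty(\{|y|<r_0/2\})$ equal to $1$ near $0$. On $\mathcal T$ define
\[
z_n=j\,\zeta(y)U(ny),\qquad q_n=an^2V(ny)-V_0,
\]
and extend both functions by zero. For large $n$,
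\[
\|q_n\|_\infty\asymp n^2,\qquad\|z_n\|\ge c/n,\qquad\|(\A+q_n)z_n\|\le Ce^{-cn^{4/3}}.
\]
The last bound holds because only terms containing derivatives of $\zeta$ remain.

Let $W_n=(0,\bar z_n/\|z_n\|)$, and suppose that $f$ steers $(0,0)$ to $W_n$. Since $z_n=0$ on $\omega$, testing the equation with $z_n$ gives
\[
\|z_n\|=\int_\Omega u_t(T)z_n\,dx=-\iint_Qu\,(\A+q_n)z_n\,dx\,dt.
\]
Lemma \ref{Lenergy}, with $K_1\le Cn$, gives $\sup_t\|u(t)\|\le e^{Cn}\|f\|_{L^2(Q)}$. Hence, for large $n$,
\[
\|f\|_{L^2(Q)}\ge cn^{-1}e^{cn^{4/3}-Cn}\ge\exp\big(c'\|q_n\|_\infty^{2/3}\big).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{S7}

Under assumption (A), the degenerate point needs neither observation nor control, and it causes no loss in the powers of the Carleman parameter. The only information used at that point is the dilation identity of Lemma \ref{Lrellich}, so the coefficient does not have to be regularized.

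Some questions are not settled here. For a general coefficient, our time $T_0$ contains a constant that we have not optimized. The lower bound on the cost uses complex potentials and $N\ge2$, and we make no claim about the optimal cost for real potentials or first-order terms. Finally, the two estimates of Section \ref{S4} can be joined because the weight has its minimum at the degenerate point. A Carleman estimate for several unobserved degenerate points, or for a control region that does not surround the point, would require an additional argument.

\end{document}
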